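# Opportunistic Mobile Data Offloading with Misestimated Access Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**—A mobile user who plans in advance which data items to upload at which WiFi access points must rely on estimates of how likely each access point is to provide service. We ask how much is lost when these estimates are wrong. We use the model of Gao et al., with $n$ indivisible items that have deadlines, $m$ independently available opportunities that have capacities, and a common WiFi price. The objective is the expected volume offloaded by a plan that is fixed before the trip. Suppose that every estimate is correct within a known factor $\Lambda$. We show that the optimal worst-case ratio of a randomized plan against the clairvoyant optimum is $\Theta(\log\kappa/\log\log\kappa)$, where $\kappa=\min\{\Lambda,n,m\}$, and we attain it in polynomial time. This includes the case $\Lambda=\infty$, in which no estimates are available. For deterministic plans, the optimal ratio over instances of all sizes is $\Theta(\Lambda)$. Finally, suppose that $\Lambda$ itself is unknown. For a nondecreasing function $\rho\ge1$, we prove that one randomized algorithm can have ratio $O(\rho(\Lambda))$ for all $\Lambda$ if and only if $\sum_k 1/\rho(k^k)$ converges.

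**Index Terms**—deadline-sensitive data offloading, inaccurate probabilities, oblivious algorithms, entropy of partial orders.

## 1 Introduction

Uploading delay-tolerant data through WiFi saves cellular fees, but a moving user cannot count on any particular access point (AP). Gao et al. [1] model each visit to an AP as an opportunity with a time, a capacity and a probability of providing service. They propose two algorithms. The offline one knows the probabilities and fixes a plan before the trip, possibly assigning an item to several opportunities. The online one reacts to the uploads that have already succeeded.

The probabilities in [1] are frequencies taken from historical records. Such records may be sparse or out of date, and for a new route they may not exist. In this paper, we therefore ask: *how good can an offline plan be if the probabilities are known only within a factor $\Lambda$, or are not known at all?*

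There are reasons to expect a poor answer. Replication protects against failures, but it wastes capacity when the APs turn out to be reliable. We will see that every deterministic planner loses a factor $\Omega(\Lambda)$. Randomization alone is not an obvious remedy. If arbitrary sets of items could be eligible for the opportunities, the problem without estimates would contain the oblivious client–server problem of Awerbuch et al. [2], which has a lower bound polynomial in the size of the instance.

In data offloading, however, eligibility is decided by just two numbers, a size and a deadline. We use this to slice the items into ordered layers, in each of which every opportunity sees a run of consecutive items. Each opportunity then spreads its capacity over the layers on a logarithmic scale. Our contributions are as follows, with all logarithms in base 2 and

$$\eta(x)=\frac{\log (x+8)}{\log\log (x+8)}.$$

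- We give a polynomial-time Robust Data Offloading (RDO) algorithm. When the opportunities are independent and the estimates are correct within a known factor $\Lambda$, it has ratio $O(\eta(\Lambda))$. The bound does not depend on $n$, $m$, the sizes or the deadlines (Theorem 3).
- We give a polynomial-time Probability-free Data Offloading (PDO) algorithm with ratio $O(\eta(\min\{n,m\}))$. Its guarantee holds for every fixed set of available opportunities, so it needs no independence (Theorem 5).
- We prove a matching lower bound $\Omega(\eta(\min\{\Lambda,n,m\}))$ for all randomized planners, whatever their running time (Theorem 1). We also show that the optimal deterministic ratio over instances of all sizes is $\Theta(\Lambda)$ (Theorems 2 and 4).
- For unknown $\Lambda$, we determine all attainable nondecreasing guarantees up to constant factors. For example, $O(\log\Lambda\,(\log\log\Lambda)^{\varepsilon})$ is attainable for every $\varepsilon>0$, while $O(\log\Lambda)$ is not (Theorem 6).

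Section 2 formulates the problem. Sections 3 and 4 treat planning with and without estimates, and Section 5 treats unknown accuracy. Section 6 reviews related work, and Section 7 concludes.

## 2 Model and Problem Formulation

### 2.1 Offloading Model

We follow [1]. Item $i\in\{1,\dots,n\}$ has size $s_i>0$ and deadline $t_i$. Opportunity $j\in\{1,\dots,m\}$ occurs at time $\tau_j$ and has capacity $q_j>0$. It is *live* with probability $p_j\in[0,1]$, independently of the others, and $R$ denotes the set of live opportunities. The items eligible for $j$ are

$$N_j=\{i: s_i\le q_j,\ t_i\ge\tau_j\}.$$

For a set $X$ of items, we write $s(X)=\sum_{i\in X}s_i$, and likewise for other weights. An item that is not offloaded is sent through the cellular network. All APs charge the same price, so the money saved is proportional to the volume offloaded.

### 2.2 Problem Formulation

***Definition 1.*** [*Plan and Utility*] A plan $\Phi=(\Phi_1,\dots,\Phi_m)$ consists of sets $\Phi_j\subseteq N_j$ with $s(\Phi_j)\le q_j$. The sets may overlap. The utilities of $\Phi$ for a live set $R$ and for a probability vector $p$ are

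$$\mathcal U_R(\Phi)=s\Big(\bigcup_{j\in R}\Phi_j\Big),\qquad \mathcal U_p(\Phi)=\sum_i s_i\Big(1-\prod_{j:\,i\in\Phi_j}(1-p_j)\Big).$$

Thus $\mathcal U_p(\Phi)=\mathbb E_R\,\mathcal U_R(\Phi)$, which is the objective of Problem (P2) in [1].

***Definition 2.*** [*Benchmarks*] Let $\mathrm{opt}(R)=\max_\Phi\mathcal U_R(\Phi)$, and let $\mathrm{opt}^T(R)$ be the same maximum when only items of $T$ may be used. The offline and clairvoyant optima are

$$\mathrm{opt}_F(p)=\max_\Phi\mathcal U_p(\Phi),\qquad \mathrm{opt}_N(p)=\mathbb E_R\,\mathrm{opt}(R)\ \ge\ \mathrm{opt}_F(p).$$

***Definition 3.*** [*Accuracy and Ratio*] Given estimates $\hat p\in(0,1]^m$ and $\Lambda\ge1$, a vector $p$ is *$\Lambda$-close* if $\hat p_j/\Lambda\le p_j\le\Lambda\hat p_j$ for all $j$. Every $p$ is $\infty$-close. A *planner* receives the items, times, capacities, $\hat p$ and $\Lambda$, and outputs a possibly random plan $\Phi$. It has *ratio* $\rho$ if, for every $\Lambda$-close $p$,

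$$\mathrm{opt}_N(p)\le\rho\cdot\mathbb E\,\mathcal U_p(\Phi).$$

The vector $p$ and the live set do not depend on the planner's random choices. Our upper bounds are against $\mathrm{opt}_N$, while our lower bounds hold even against $\mathrm{opt}_F$. For running times, we assume rational input and allow sampling from explicitly computed rational distributions.

## 3 Offloading with Estimated Probabilities

### 3.1 Problem Hardness Analysis

The following construction gives all of our randomized lower bounds.

***Lemma 1.*** For every integer $H\ge1$, there is an instance with $n,m\le H^{6H}$ and with estimates $\hat p$ that has the following property. For every random plan $\Phi$, there are vectors $p^{(1)},\dots,p^{(H)}$ such that $p^{(k)}$ is $k^{2k}$-close and

$$\sum_{k=1}^H\frac{\mathbb E\,\mathcal U_{p^{(k)}}(\Phi)}{\mathrm{opt}_F(p^{(k)})}\le30. \tag{1}$$

*Proof*: Put $a_k=(k!)^2$. Take a rooted tree with levels $1,\dots,H$, in which the leaves have level 1 and each node of level $k\ge2$ has $k^4$ children. A node of level $k$ has $a_k^2$ leaves below it. Number the $Q=a_H^2$ leaves from left to right.

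A node of level $k$ with leaves $l,\dots,r$ owns $a_k$ items of size $1+(l-1)/Q$ and deadline $r$. Leaf $x$ owns $a_H$ opportunities with capacity $1+(x-1)/Q$, distinct times in $(x-1,x]$, and estimate $1/a_H$. An item is eligible at leaf $x$ exactly when $l\le x\le r$. All sizes and capacities lie in $[1,2)$, so each opportunity holds at most one item. There are $n_k=Q/a_k$ items of level $k$, and $n\le m=Qa_H=(H!)^6\le H^{6H}$.

Let $\phi_k$ be the expected fraction of opportunities to which $\Phi$ assigns an item of level $k$. Then $\sum_k\phi_k\le1$.

Fix $k$. Below each node of level $k$, choose a uniformly random leaf and call its opportunities *hot*. Give the hot opportunities probability $a_k/a_H$, and all others probability $1/(k^2a_ka_H)$. This vector is $k^{2k}$-close, because $k^2a_k\le k^{2k}$.

A plan that knows this vector can assign each item of level $k$ to $a_H/a_k$ hot opportunities of its own. Therefore $\mathrm{opt}_F\ge(1-1/e)n_k$.

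We now count the items offloaded by $\Phi$, averaging also over the hot leaves.

1. Opportunities that are not hot offload at most $m/(k^2a_ka_H)=n_k/k^2$ items in expectation.
2. There are at most $\frac43 n_k/(k+1)^2\le2n_k/k^2$ items of level above $k$.
3. The items of level below $k$ that are eligible at some hot leaf number at most $(n_k/a_k)\sum_{k'<k}a_{k'}\le2n_k/k^2$.
4. Each opportunity is hot with probability $1/a_k^2$. Hence the hot opportunities offload at most $\phi_km\cdot a_k^{-2}\cdot a_k/a_H=\phi_kn_k$ items of level $k$ in expectation.

Sizes are below 2, so some choice of hot leaves gives $\mathbb E\,\mathcal U_p(\Phi)\le2n_k(\phi_k+5/k^2)$. Let $p^{(k)}$ be the resulting vector. The left side of (1) is then at most $\frac{2}{1-1/e}(1+5\pi^2/6)<30$. ■

***Theorem 1.*** For all $n,m\ge1$ and $\Lambda\in[1,\infty]$, there is an instance with $n$ items and $m$ opportunities on which every planner has ratio $\Omega(\eta(\kappa))$, where $\kappa=\min\{\Lambda,n,m\}$. This holds even against $\mathrm{opt}_F$.

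*Proof*: Let $H$ be the largest integer with $H^{6H}\le\kappa$, so that $H=\Omega(\eta(\kappa))$. Pad the instance of Lemma 1 with items that fit nowhere and opportunities in which nothing fits. Every $p^{(k)}$ is $\Lambda$-close, and some term of (1) is at most $30/H$. ■

***Theorem 2.*** For every finite $\Lambda\ge1$, there is an instance on which every deterministic planner has ratio at least $\lfloor\Lambda\rfloor/2$, even against $\mathrm{opt}_F$.

*Proof*: Let $r=\lfloor\Lambda\rfloor$. Take $r$ unit items and $r^2$ opportunities of unit capacity, all before the deadlines and all with estimate $1/r$. Filling an empty opportunity cannot lower the utility, so assume that each one holds an item. Some $r$ opportunities hold the same item. Give them probability 1, and give the others probability $1/r^2$. The plan has utility at most 2, while $\mathrm{opt}_F=r$. ■

### 3.2 The Basic Solution

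Our solution has two phases. The first builds a greedy plan for optimistic probabilities and identifies a set $T$ of contested items. The second builds a random plan for $T$.

**The greedy phase.** Let $u\in[0,1]^m$ and $\theta\ge1$. The procedure $\mathrm{Greedy}(u,\theta)$ builds sets $G_1,\dots,G_m$ in turn. An item $i$ is *open* while its load $\sum_{j:\,i\in G_j}u_j$ is less than $\theta$. To build $G_j$, scan the open items of $N_j$ in nonincreasing order of size, and add each item that still fits. Let $T$ be the set of items that are not open at the end.

***Lemma 2.*** Suppose that $p_j\le u_j$ for all $j$, and put $g=\sum_jp_js(G_j)$. Then

$$\mathrm{opt}_N(p)\le\mathbb E_R\,\mathrm{opt}^T(R)+2g,\qquad g\le(\theta+2)\,\mathcal U_p(G),\qquad \theta\, s(T)\le\sum_ju_js(G_j).$$

*Proof*: If the scan for $j$ rejects an item $i$, then the current content has size at least $s_i$ and more than $q_j-s_i$. It therefore exceeds $q_j/2$. If the scan rejects nothing, then $G_j\supseteq N_j\setminus T$. In both cases,

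$$2s(G_j)\ge\min\{q_j,\ s(N_j\setminus T)\}. \tag{2}$$

Thus $\mathrm{opt}(R)\le\mathrm{opt}^T(R)+2\sum_{j\in R}s(G_j)$, and taking expectations gives the first inequality.

Put $P_i=\sum_{j:\,i\in G_j}p_j$. The plan $G$ offloads item $i$ with probability at least

$$1-e^{-P_i}\ge P_i/(1+P_i). \tag{3}$$

Every final load is below $\theta+1$, so $P_i<\theta+1$. Since $g=\sum_is_iP_i$, the second inequality follows. The third holds because every item of $T$ has load at least $\theta$. ■

**The layered phase.** Write $i\prec i'$ if $s_i\le s_{i'}$ and $t_i\ge t_{i'}$, where items with identical size and deadline are ordered by index. This is a strict partial order with two useful properties.

- Each $N_j$ is *down-closed*: if $i\prec i'$ and $i'\in N_j$, then $i\in N_j$.
- If an antichain $A$ is sorted by size, then its deadlines are also increasing. Hence $A\cap N_j$ is a run of consecutive elements of $A$.

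We next represent each item as a rectangle of breadth $b_i$ over an interval $[\alpha_i,\beta_i)$ of *depths*. The lemma is a piecewise-linear form of entropy splitting for partial orders [3], [4], in the interval formulation of Cardinal et al. [5], [6]. We give a direct proof that yields exact rational data.

***Lemma 3.*** For a nonempty set $T$ of items, one can compute in polynomial time rational numbers $0\le\alpha_i<\beta_i\le1$ and $b_i>0$, for $i\in T$, such that the layers

$$A_z=\{i\in T:\alpha_i\le z<\beta_i\},\qquad z\in[0,1),$$

have the following properties.

1. $s_i/2\le b_i(\beta_i-\alpha_i)\le s_i$ for every $i\in T$.
2. Each $A_z$ is an antichain, and $b(A_z)\le s(T)$.
3. For every down-closed $D\subseteq T$, the function $z\mapsto b(A_z\cap D)$ is nonincreasing.

*Proof*: Let $K$ be the least integer with $2^K\min_{i\in T}s_i>s(T)$, and write $\ell_i=\beta_i-\alpha_i$. Consider the linear program that maximizes $\sum_{i\in T}s_iv_i$ subject to

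$$v_i\le2^k\ell_i-k/2\quad(0\le k\le K),\qquad 0\le\alpha_i\le\beta_i\le1,\qquad \beta_i\le\alpha_{i'}\quad(i\prec i').$$

It is feasible, bounded and of polynomial size. Compute optimal primal and dual solutions. Denote the nonnegative dual multipliers as follows:

- $\lambda_{ik}$ for the constraints on $v_i$, and $\mu_i$ for $\alpha_i\le\beta_i$;
- $f_{\bot i}$ for $\alpha_i\ge0$, $f_{i\top}$ for $\beta_i\le1$, and $f_{ii'}$ for $\beta_i\le\alpha_{i'}$.

Put $b_i=\mu_i+\sum_k2^k\lambda_{ik}$. The dual equations for $v_i$, $\alpha_i$ and $\beta_i$ are

$$\sum_k\lambda_{ik}=s_i,\qquad f_{\bot i}+\sum_{i'\prec i}f_{i'i}=b_i=f_{i\top}+\sum_{i'\succ i}f_{ii'}.$$

Thus $f$ is an acyclic flow from $\bot$ to $\top$ that sends $b_i\ge s_i$ units through item $i$. Decompose it into paths of positive weight, and let $B$ be their total weight. By complementary slackness, the intervals of the items on each path partition $[0,1)$. Hence $B=\sum_ib_i\ell_i$, and $b(A_z)=B$ for all $z$.

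Complementary slackness also gives $\mu_i\ell_i=0$. Moreover, if $\lambda_{ik}>0$, then $k$ minimizes $2^k\ell_i-k/2$ over $0,\dots,K$. Comparing $k$ with $k-1$, or using $\ell_i\le1$ when $k=0$, gives $2^k\ell_i\le1$. When $k<K$, comparing $k$ with $k+1$ gives $2^k\ell_i\ge1/2$.

The upper bounds give $b_i\ell_i\le s_i$, and so $b_i\le B\le s(T)<2^Ks_i$. Therefore $\lambda_{ik}>0$ for some $k<K$, which implies $\ell_i\ge2^{-K}$. It follows that $2^k\ell_i\ge1/2$ whenever $\lambda_{ik}>0$, including the case $k=K$. This proves property 1.

Comparable items have disjoint intervals, and $b(A_z)=B\le s(T)$. This proves property 2.

Finally, let $z<z'$. On each path, the item in $A_z$ equals or precedes the item in $A_{z'}$. If the latter is in $D$, then so is the former. Summing over the paths proves property 3. ■

Fix an integer $L\ge12$, and define the bands $Z_k=[2^{-k},2^{1-k})$ for $1\le k\le L$. Let $\omega(z)=2^k/L$ on $Z_k$, and let $\omega(z)=0$ for $z<2^{-L}$. Then $\omega$ is a probability density that gives each band mass $1/L$.

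Opportunity $j$ divides its capacity among the depths according to $\omega$. At each depth, it divides that share among its eligible items in proportion to their breadths:

$$y_{ij}=q_j\int_{\alpha_i}^{\beta_i}\omega(z)\,\frac{b_i}{b(A_z\cap N_j)}\,dz\qquad(i\in T\cap N_j). \tag{4}$$

We set $y_{ij}=0$ for all other pairs. Clearly $\sum_iy_{ij}\le q_j$. To obtain a plan, we use the sorted-slot argument of Shmoys and Tardos [7].

***Lemma 4.*** One can sample in polynomial time a plan $\Psi$ such that, for every $R$,

$$\mathbb E\,\mathcal U_R(\Psi)\ge\frac13V(R),\qquad\text{where } V(R)=\sum_{i\in T}\min\Big\{s_i,\sum_{j\in R}y_{ij}\Big\}.$$

*Proof*: Put $x_{ij}=\min\{1,y_{ij}/s_i\}$. For a fixed $j$, lay out consecutive half-open segments of lengths $x_{ij}$, starting at 0, in nonincreasing order of $s_i$. Let $\sigma(v)$ be the size of the item covering the point $v$, or 0 if there is none. Then $\sigma$ is nonincreasing and $\int_0^\infty\sigma\le q_j$.

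Draw $\xi$ uniformly from $[0,1)$. With probability $1/2$, let $\Psi_j$ consist of the item covering $\xi$, if there is one. Otherwise, let it consist of the items covering $\xi+1,\xi+2,\dots$. The first set fits because its item is eligible. The second fits because $\sigma(\xi+r)\le\int_{r-1}^r\sigma$ for every $r\ge1$.

There are $O(n)$ possible outcomes, and $\Pr[i\in\Psi_j]=x_{ij}/2$. Sample the sets $\Psi_j$ independently. With $X_i=\sum_{j\in R}x_{ij}$, item $i$ is offloaded with probability at least

$$1-e^{-X_i/2}\ge(1-e^{-1/2})\min\{1,X_i\}\ge\tfrac13\min\{1,X_i\}.$$

Finally, $s_i\min\{1,X_i\}=\min\{s_i,\sum_{j\in R}y_{ij}\}$. ■

### 3.3 The Detailed Algorithm

**Algorithm 1** $\mathrm{Hedge}(u,L)$

1. Run $\mathrm{Greedy}(u,1)$ to obtain $G$ and $T$.
2. If $T=\emptyset$, let $\Psi$ be the empty plan and go to Step 5.
3. Compute the layers of $T$ by Lemma 3, and compute $y$ by (4).
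4. Sample $\Psi$ by Lemma 4.
5. Return $\Phi=G$ or $\Phi=\Psi$, each with probability $1/2$.

For finite $\Lambda$, the **RDO algorithm** is $\mathrm{Hedge}(u,L)$ with

$$u_j=\min\{1,\Lambda\hat p_j\},\qquad L=12+\lceil4\log\Lambda\rceil.$$

Each integrand in (4) is constant on each of $O(n+L)$ intervals, so RDO runs in polynomial time.

### 3.4 Example

Let $T$ consist of three items with $(s_i,t_i)=(4,30),(5,10),(7,20)$. Item 1 precedes the other two, which are incomparable. The properties of Lemma 3 hold if item 1 has interval $[0,\frac14)$ and breadth 16, while items 2 and 3 have interval $[\frac14,1)$ and breadths $\frac{20}3$ and $\frac{28}3$.

For $L=12$, the density $\omega$ gives mass $\frac56$ to the layer $\{1\}$ and mass $\frac16$ to the layer $\{2,3\}$. An opportunity with $\tau_j=5$ and $q_j=7$ sees all three items, and (4) gives $(\frac{35}6,\frac{35}{72},\frac{49}{72})$. One with $\tau_j=15$ and $q_j=7$ cannot take item 2, and (4) gives $(\frac{35}6,0,\frac76)$.

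### 3.5 Performance Analysis

We first show that proportional spreading causes few collisions within one layer. This is the standard second-moment estimate for families of intervals that satisfy a Carleson packing condition.

***Lemma 5.*** Let $A$ be a finite linearly ordered set with positive weights $b_i$. Let $I_j$, for $j\in J$, be nonempty runs of consecutive elements, with demands $d_j\ge0$. Suppose that, for some $\Gamma>0$,

$$\sum_{j\in J'}d_j\le\Gamma\, b\Big(\bigcup_{j\in J'}I_j\Big)\qquad\text{for all }J'\subseteq J.$$

Put $F(i)=\sum_{j:\,i\in I_j}d_j/b(I_j)$. Then, for every $M\ge3\Gamma$,

$$\sum_{i\in A}b_i\min\{M,F(i)\}\ge\frac12\sum_{j\in J}d_j.$$

*Proof*: Let $J_j$ be the set of $j'$ such that $I_{j'}$ meets $I_j$ and $b(I_{j'})\le b(I_j)$. The part of $\bigcup_{j'\in J_j}I_{j'}$ to the left of $I_j$ lies in a single such run, and so does the part to the right. The union therefore has weight at most $3b(I_j)$, which gives $\sum_{j'\in J_j}d_{j'}\le3\Gamma b(I_j)$. Hence

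$$\sum_ib_iF(i)^2=\sum_{j,j'}d_jd_{j'}\frac{b(I_j\cap I_{j'})}{b(I_j)b(I_{j'})}\le2\sum_j\frac{d_j}{b(I_j)}\sum_{j'\in J_j}d_{j'}\le6\Gamma\sum_jd_j.$$

The claim follows from $\sum_ib_iF(i)=\sum_jd_j$ and the inequality $\min\{M,F\}\ge F-F^2/(4M)$. ■

Now put

$$h=\lfloor\log(L/6)\rfloor\ge1,\qquad \gamma=12L/h\ge12.$$

Each band receives only a $1/L$ share of the capacity, so it can tolerate congestion of order $L$. As a result, it can stand in for the optimum's work in the $h$ bands of next greater depth. This is the source of the $\log\log$ factor.

***Lemma 6.*** For every set $R$ of opportunities,

$$\mathrm{opt}^T(R)\le\gamma\,\mathbb E\,\mathcal U_R(\Psi)+2^{-L/2}s(T).$$

*Proof*: Assume that $T\ne\emptyset$. Take pairwise disjoint sets $O_j\subseteq T\cap N_j$, for $j\in R$, such that $s(O_j)\le q_j$ and their union $O$ has size $\mathrm{opt}^T(R)$. For $1\le k\le L$, define

$$Y_k=[2^{1-k},2^{1+h-k})\cap[0,1),\qquad d_{jk}=\int_{Y_k}b(A_{z'}\cap O_j)\,dz'.$$

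Property 1 of Lemma 3 gives $d_{jk}\le s(O_j)\le q_j$.

Fix $k$ and $z\in Z_k$. For $J'\subseteq R$, the set $D=T\cap\bigcup_{j\in J'}N_j$ is down-closed in $T$. It contains the disjoint sets $O_j$, $j\in J'$. Every point of $Y_k$ exceeds $z$, so property 3 gives

$$\sum_{j\in J'}d_{jk}\le\int_{Y_k}b(A_{z'}\cap D)\,dz'\le2^{1+h-k}\,b\Big(\bigcup_{j\in J'}(A_z\cap N_j)\Big). \tag{5}$$

In particular, $d_{jk}>0$ implies $A_z\cap N_j\neq\emptyset$.

We apply Lemma 5 to the antichain $A_z$ and the runs $A_z\cap N_j$ with $d_{jk}>0$. Take

$$\Gamma=2^{1+h-k},\qquad M=L2^{-k}=1/\omega(z).$$

The packing condition is (5), and $M\ge3\Gamma$ because $6\cdot2^h\le L$. Writing $F_z$ for the resulting load function, we obtain

$$\sum_{i\in A_z}b_i\min\{1,\omega(z)F_z(i)\}\ge\frac{\omega(z)}2\sum_{j\in R}d_{jk}. \tag{6}$$

Set $F_z=0$ for $z<2^{-L}$. For each $i\in T$, we have

$$\int_{\alpha_i}^{\beta_i}b_i\min\{1,\omega(z)F_z(i)\}\,dz\le\min\Big\{s_i,\sum_{j\in R}y_{ij}\Big\}.$$

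Here the bound $s_i$ follows from property 1, and the other bound follows from (4) and $d_{jk}\le q_j$. Summing over $i$ and using (6) gives

$$V(R)\ge\frac1{2L}\sum_{k=1}^L\sum_{j\in R}d_{jk}=\frac1{2L}\sum_{k=1}^L\int_{Y_k}b(A_z\cap O)\,dz.$$

Every $z\in[2^{h-L},1)$ lies in a band $Z_{k'}$ with $k'\le L-h$, and hence in the $h$ sets $Y_{k'+1},\dots,Y_{k'+h}$. By properties 1 and 2,

$$V(R)\ge\frac h{2L}\int_{2^{h-L}}^1b(A_z\cap O)\,dz\ge\frac h{2L}\Big(\frac{s(O)}2-2^{h-L}s(T)\Big).$$

Thus $s(O)\le(4L/h)V(R)+2^{1+h-L}s(T)$. Since $2^{1+h}\le L/3\le2^{L/2}$, Lemma 4 completes the proof. ■

Combining Lemmas 2 and 6, we find that $\mathrm{Hedge}(u,L)$ satisfies, for every $p\le u$,

$$\mathrm{opt}_N(p)\le\gamma\,\mathbb E\,\mathcal U_p(\Psi)+2g+2^{-L/2}s(T),\qquad g\le3\,\mathcal U_p(G). \tag{7}$$

***Theorem 3.*** For independent opportunities and a known finite accuracy $\Lambda$, RDO has ratio at most $24L/h=O(\eta(\Lambda))$.

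*Proof*: If $p$ is $\Lambda$-close, then $p_j\le u_j\le\Lambda^2p_j$. Lemma 2 gives $s(T)\le\Lambda^2g$, so $2^{-L/2}s(T)\le g$. By (7),

$$\mathrm{opt}_N(p)\le\gamma\,\mathbb E\,\mathcal U_p(\Psi)+9\,\mathcal U_p(G)\le2\gamma\,\mathbb E\,\mathcal U_p(\Phi).\qquad■$$

The greedy phase alone, with a larger threshold, matches Theorem 2.

***Theorem 4.*** For independent opportunities and a known finite accuracy $\Lambda$, the deterministic planner $\mathrm{Greedy}(u,\Lambda)$ with $u_j=\min\{1,\Lambda\hat p_j\}$ has ratio at most $3\Lambda+5$.

*Proof*: Every $i\in T$ has $P_i\ge\Lambda/\Lambda^2=1/\Lambda$. Thus (3) gives $s(T)\le(\Lambda+1)\,\mathcal U_p(G)$. By Lemma 2,

$$\mathrm{opt}_N(p)\le s(T)+2g\le(3\Lambda+5)\,\mathcal U_p(G).\qquad■$$

## 4 Offloading without Probabilities

### 4.1 The Basic Idea

The estimates were needed only to absorb the last term of (7). Without them, we group the opportunities by the volume that they can carry. Within a group, one live opportunity already accounts for a polynomial fraction of $s(T)$. Across groups, only the two highest live ones matter.

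### 4.2 The Detailed Algorithm

**Algorithm 2** The PDO Algorithm

1. Put $\nu=\max\{2,\min\{n,m\}\}$ and $L=12+\lceil4\log\nu\rceil$.
2. Ignore opportunities with $N_j=\emptyset$. For the others, put $\bar q_j=\min\{q_j,s(N_j)\}$.
3. For each integer $k$, let $J_k=\{j:\nu^k\le\bar q_j<\nu^{k+1}\}$.
4. For each nonempty $J_k$, run $\mathrm{Hedge}(u,L)$ with all $u_j=1$, using all items and the opportunities of $J_k$.
5. Return the plan $\Phi$ formed by all these runs together.

### 4.3 Performance Analysis

***Theorem 5.*** PDO runs in polynomial time. For every fixed set $R$ of opportunities,

$$\mathrm{opt}(R)\le(144L/h)\,\mathbb E\,\mathcal U_R(\Phi).$$

Hence it has ratio $O(\eta(\min\{n,m\}))$ under every joint distribution of the live set.

*Proof*: There are at most $m$ runs of Algorithm 1, which gives the running time.

Consider any plan that uses only groups of index at most $k$. Each of its sets, and therefore each of its items, has size below $\nu^{k+1}$. The plan uses at most $m$ sets and at most $n$ items, so

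$$\text{the items that it uses have total size at most }\nu^{k+2}. \tag{8}$$

In particular, the set $T_k$ computed for $J_k$ has $s(T_k)\le\nu^{k+2}$.

Suppose that $R_k=R\cap J_k$ is nonempty. The scan used for (2), applied to all of $N_j$ for one $j\in R_k$, shows that $\mathrm{opt}(R_k)\ge\nu^k/2$. Consequently,

$$2^{-L/2}s(T_k)\le2^{-6}\nu^k\le\mathrm{opt}(R_k)/32.$$

Apply (7) to the run for $J_k$, with $p$ equal to the indicator vector of $R_k$. This gives $\frac{31}{32}\mathrm{opt}(R_k)\le2\gamma\,\mathbb E\,\mathcal U_{R_k}(\Phi)$, and so

$$\mathrm{opt}(R_k)\le3\gamma\,\mathbb E\,\mathcal U_R(\Phi). \tag{9}$$

Inequality (9) also holds when $R_k$ is empty.

If $R$ meets no group, then $\mathrm{opt}(R)=0$. Otherwise, let $k$ be the largest index with $R_k\neq\emptyset$. By (8), the groups of index at most $k-2$ contribute at most $\nu^k\le2\,\mathrm{opt}(R_k)$. Thus

$$\mathrm{opt}(R)\le3\,\mathrm{opt}(R_k)+\mathrm{opt}(R_{k-1})\le12\gamma\,\mathbb E\,\mathcal U_R(\Phi).\qquad■$$

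We can now run RDO when $\Lambda\le\min\{n,m\}$, and PDO otherwise. Together with Theorem 1, this answers our main question.

***Corollary 1.*** For independent opportunities and every known $\Lambda\in[1,\infty]$, the optimal worst-case ratio of a randomized planner on $n$ items and $m$ opportunities is $\Theta(\eta(\min\{\Lambda,n,m\}))$. This holds against both $\mathrm{opt}_F$ and $\mathrm{opt}_N$, and the upper bound is attained in polynomial time.

## 5 Extension

### 5.1 The Extended Problem

A user may have estimates without knowing how accurate they are. We then want one planner whose guarantee weakens gradually as the error grows.

***Definition 4.*** [*Attainable Profile*] A nondecreasing function $\rho:[1,\infty)\to[1,\infty)$ is *attainable* if there are a constant $c_0$ and a planner that does not receive $\Lambda$ such that

$$\mathrm{opt}_N(p)\le c_0\,\rho(\Lambda)\,\mathbb E\,\mathcal U_p(\Phi)$$

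for every instance, every finite $\Lambda\ge1$ and every $\Lambda$-close $p$.

### 5.2 The Detailed Algorithm

Put $\Lambda_r=(2^r)^{2^r}$ for $r\ge0$, so that $\Lambda_0=1$. Let $r^*$ be the largest $r$ with $\Lambda_r\le\min\{n,m\}$.

**Algorithm 3** Offloading with Unknown Accuracy

1. Choose $r\in\{0,\dots,r^*\}$ with probability proportional to $2^r/\rho(\Lambda_r)$.
2. If $r<r^*$, run RDO with accuracy $\Lambda_{r+1}$. If $r=r^*$, run PDO.

Given rational values of $\rho$ at these points, the algorithm runs in polynomial time.

### 5.3 Performance Analysis

***Theorem 6.*** For independent opportunities, a nondecreasing function $\rho\ge1$ is attainable if and only if

$$\sum_{k=1}^\infty\frac1{\rho(k^k)}<\infty. \tag{10}$$

The same criterion holds with $\mathrm{opt}_F$ in place of $\mathrm{opt}_N$.

*Proof*: Suppose that (10) holds. By Cauchy condensation, $S=\sum_{r\ge0}2^r/\rho(\Lambda_r)$ is finite. Let $p$ be $\Lambda$-close, and take the largest $r\le r^*$ with $\Lambda_r\le\Lambda$. Algorithm 3 chooses this $r$ with probability at least $2^r/(S\rho(\Lambda))$.

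If $r<r^*$, then $\Lambda<\Lambda_{r+1}$, and Theorem 3 applies. If $r=r^*$, then $\min\{n,m\}<\Lambda_{r+1}$, and Theorem 5 applies. In both cases, the chosen algorithm has ratio $O(\eta(\Lambda_{r+1}))=O(2^r)$. The overall ratio is therefore $O(S\rho(\Lambda))$.

Conversely, suppose that $\rho$ is attainable against $\mathrm{opt}_F$ with constant $c_0$. Run the planner on the instance of Lemma 1. The $k$-th term of (1) is at least $1/(c_0\rho(k^{2k}))$, so

$$\sum_{k=1}^H\frac1{\rho(k^{2k})}\le30c_0\qquad\text{for every }H.$$

Both $(2k)^{2k}$ and $(2k+1)^{2k+1}$ are at least $k^{2k}$. Since $\rho$ is nondecreasing, the sum in (10) is at most $1+60c_0$. ■

For $\rho(\Lambda)=\log(\Lambda+8)\,(\log\log(\Lambda+8))^{\varepsilon}$ with $\varepsilon\ge0$, the terms of (10) have order $1/(k\log^{1+\varepsilon}k)$. This profile is therefore attainable exactly when $\varepsilon>0$. In particular, the ratio of Theorem 3 cannot be achieved for all $\Lambda$ by a planner that is not told $\Lambda$.

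## 6 Related Work

The model, the offline objective and the clairvoyant benchmark are due to Gao et al. [1]. They state a factor of 2 for their offline algorithm, which uses exact probabilities, and for their online algorithm, which uses feedback. Our proofs do not rely on these guarantees. Deng and Hou [8] study delayed offloading from the provider's side under unknown mobility, and their policies also react to earlier transmissions. We know of no earlier bound for the offline model of [1] with inexact probabilities.

The closest work to ours is that of Awerbuch, Hajiaghayi, Kleinberg and Leighton [2]. An unknown set of clients becomes active, each client chooses a server obliviously, and the goal is to maximize throughput. They prove a polynomial lower bound for general bipartite graphs. Our opportunities and items correspond to their clients and servers. Theorem 5 shows that eligibility defined by sizes and deadlines reduces the ratio to a sublogarithmic one, even with weights and knapsack capacities. Theorem 3 further replaces the size of the instance by the error of the estimates.

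Several of our tools come from other areas. The factorization behind Lemma 3 is the entropy splitting of Csiszár, Körner, Lovász, Marton and Simonyi [3]. Kahn and Kim [4] applied it to sorting, and Cardinal et al. [5], [6] expressed it through intervals. Lemma 4 adapts [7], and Lemma 5 is a classical type of estimate from harmonic analysis. Guessing an unknown scale with summable probabilities, as in Algorithm 3, is familiar from online interval scheduling [9]. Our main new step is Lemma 6, which uses the entropy layers to reduce planning in a two-dimensional order to spreading over intervals.

## 7 Conclusion

We have determined, up to constant factors, the loss caused by inaccurate access probabilities in offline data offloading with a common WiFi price. For independent opportunities and a known error factor $\Lambda$, the worst-case loss is $\Theta(\Lambda)$ for deterministic plans and $\Theta(\log\Lambda/\log\log\Lambda)$ for randomized plans. Without estimates, $\min\{n,m\}$ takes the place of $\Lambda$ in the randomized bound. When the accuracy is unknown, the attainable guarantees are characterized by one convergence condition.

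These results are asymptotic: we have not optimized the constants or evaluated the algorithms on traces. We leave open the leading constant, as well as the corresponding bounds for items with release times and for the heterogeneous WiFi prices of [1].
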